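\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Wave equation with hyperbolic boundary condition:\\ a short time domain proof of polynomial decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the wave equation in a smooth bounded domain whose boundary has two disjoint closed parts. One carries an undamped wave equation of its own, and the other a Robin velocity feedback. Vanspranghe proved that this system is semi-uniformly stable and that, under multiplier conditions on the geometry, classical solutions decay like $t^{-1/2}$ in the energy norm. We give a short proof of these results under the same hypotheses. The decay rate comes from one multiplier inequality, applied to a solution and to its time derivative. No high-frequency resolvent estimate or Tauberian theorem is needed. Under the same conditions, a few more lines improve the rate to $t^{-1}$.
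\end{abstract}

{\small\noindent\textbf{Keywords.} Wave equation, dynamic boundary condition, boundary stabilization, multiplier method, polynomial decay.}

\section{Introduction and main results}

\subsection{Background}

Throughout, $\Omega\subset\R^d$, $d\geq2$, is a smooth, bounded and connected open set. Its boundary $\Gamma$ is the union of two non-empty relatively open sets $\Gamma_0$ and $\Gamma_1$ with disjoint closures. Given $\alpha>0$, we study the system
\begin{subequations}\label{eq:pde}
\begin{align}
&\partial_{tt}u-\Delta u=0 &&\text{in }\Omega\times(0,+\infty),\label{eq:wave}\\
&\partial_{tt}u-\Delta_\Gamma u=-\partial_\nu u &&\text{on }\Gamma_0\times(0,+\infty),\label{eq:hbc}\\
&\partial_\nu u+u=-\alpha\partial_tu &&\text{on }\Gamma_1\times(0,+\infty).\label{eq:feedback}
\end{align}
\end{subequations}
Here $\nu$ is the outward unit normal and $\Delta_\Gamma$ is the Laplace--Beltrami operator. The surface $\Gamma_0$ stores energy but does not dissipate any, so this energy has to cross $\Omega$ before the feedback can act on it.

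The stability of \eqref{eq:pde} was established by Vanspranghe \cite{Van22}, whose proof of polynomial decay is the only one we know of. Related works treat different problems. Parada and Vanspranghe \cite{PV25} use microlocal methods to find the decay rate when the damping acts on $\Gamma_0$ itself. Baudouin, Dard\'e, Ervedoza and Mercado \cite{BDEM22} study observability in an annulus. Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ24} prove a Carleman estimate around a strongly convex obstacle. It controls the full energy when boundary waves are faster than interior waves, whereas the two speeds are equal in \eqref{eq:pde}.

The core of \cite{Van22} is a resolvent estimate, proved by contradiction in eight steps. An identity for an auxiliary vector field bounds $\partial_\nu u$ on $\Gamma_0$, and a second identity bounds the interior energy. Both are then used again to improve the powers of the frequency. The theorem of Borichev and Tomilov \cite{BT10} finally converts the estimate into a decay rate. We replace this scheme with three observations.
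\begin{enumerate}
\item The hypotheses force the multiplier field to be \emph{strictly} transverse to $\Gamma_0$. The coupling term $\partial_\nu u$ is then removed by completing a square, so the auxiliary identity and the bootstrap disappear.
\item The resulting inequality concerns the interior energy only. However, when applied to both $u$ and $\partial_tu$, it controls the velocity on $\Gamma_0$, and hence the time integral of the total energy. Since the energy is non-increasing, a bound on this integral is already a decay rate.
\item The remainder in these estimates is bounded by the energy of a time primitive of $u$. Qualitative stability suffices to absorb it, after a shift in time.
\end{enumerate}

Several ingredients are borrowed. The interior multiplier is of the classical Rellich--Morawetz type \cite{Kom94}. Its combination with the boundary multiplier $(h\cdot\nu)u$, and the use of a multiplicative trace inequality, occur in time-harmonic form in \cite{Van22}. A strictly transverse weight also yields control of $\partial_\nu u$ in \cite{CEMZ24}. Deducing polynomial decay from integral inequalities with a loss of derivatives is a method of Alabau-Boussouira \cite{Ala02} and of Alabau, Cannarsa and Komornik \cite{ACK02}; see \cite{PSV24} for an abstract version. Section~\ref{sec:wp} is standard and is included for completeness. Its regularity and unique continuation arguments follow \cite{Van22}, and LaSalle's invariance argument takes the place of the theorem of Batty and Duyckaerts \cite{BD08}.

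\medskip
\noindent\textbf{Notation.} Function spaces are complex, and $\L(\H)$ is the space of bounded operators on $\H$. The letter $K$ denotes a positive constant that may change from line to line and never depends on time or on the solution.

\subsection{Main statements}

The energy space is $\H\triangleq V\times H$, where
\[
H\triangleq L^2(\Omega)\times L^2(\Gamma_0),\qquad
V\triangleq\{u\in H^1(\Omega):u_{|\Gamma_0}\in H^1(\Gamma_0)\}.
\]
We embed $V$ in $H$ by $u\mapsto(u,u_{|\Gamma_0})$ and give it the Hilbert norm
\[
\|u\|_V^2\triangleq\int_\Omega|\nabla u|^2\,\dd x+\int_{\Gamma_0}|\nabla_\Gamma u|^2\,\dd\sigma+\int_{\Gamma_1}|u|^2\,\dd\sigma.
\]
By the Poincar\'e and trace inequalities, this norm is equivalent to that of $H^1(\Omega)\times H^1(\Gamma_0)$. With $v=\partial_tu$, system \eqref{eq:pde} reads $(\dd/\dd t)[u,v]+\A[u,v]=0$ for the operator $\A$ defined in \eqref{eq:generator}. The following two theorems are those of \cite{Van22}.

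\begin{theorem}\label{th:wp}
The operator $-\A$ is maximal dissipative and generates a strongly continuous contraction semigroup $\{\S_t\}$ on $\H$. This semigroup is semi-uniformly stable:
\[
\lim_{t\to+\infty}\|\S_t(\A+\Id)^{-1}\|_{\L(\H)}=0.
\]
\end{theorem}

\begin{theorem}\label{th:decay}
Suppose that a real vector field $h\in\mathcal C^2(\overline\Omega)^d$, with Jacobian matrix $J_h$, and constants $\rho,m>0$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} $\re\int_\Omega[J_hf]\cdot\overline f\,\dd x\geq\rho\|f\|^2_{L^2(\Omega)^d}$ for every $f\in L^2(\Omega)^d$;
\item\label{it:b} $h=(h\cdot\nu)\nu$ and $h\cdot\nu\leq0$ on $\Gamma_0$;
\item\label{it:c} $h\cdot\nu\geq m$ on $\Gamma_1$.
\end{enumerate}
Then there is $C>0$ such that, for all $X\in\D(\A)$ and $t>0$,
\[
\|\S_tX\|_\H\leq Ct^{-1/2}\|X\|_{\D(\A)},
\]
where $\|\cdot\|_{\D(\A)}$ is the graph norm.
\end{theorem}

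The same estimates give a better exponent, which we do not claim to be optimal.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:decay}, there is $C>0$ such that $\|\S_tX\|_\H\leq Ct^{-1}\|X\|_{\D(\A)}$ for all $X\in\D(\A)$ and $t>0$.
\end{corollary}

\subsection{Preliminaries and operator model}

Let $W\triangleq\{u\in H^2(\Omega):u_{|\Gamma_0}\in H^2(\Gamma_0)\}$. For $u\in W$, put $Lu\triangleq(-\Delta u,-\Delta_\Gamma u+\partial_\nu u)\in H$. We define
\begin{equation}\label{eq:generator}
\begin{aligned}
\D(\A)&\triangleq\{[u,v]\in W\times V:\partial_\nu u+u=-\alpha v\text{ on }\Gamma_1\},\\
\A[u,v]&\triangleq[-v,Lu].
\end{aligned}
\end{equation}
For $X=[u,v]\in\D(\A)$ and $w\in V$, Green's formulas on $\Omega$ and on the closed manifold $\Gamma_0$ give
\begin{equation}\label{eq:green}
(Lu,w)_H=(u,w)_V+\alpha\int_{\Gamma_1}v\overline w\,\dd\sigma.
\end{equation}
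The choice $w=v$ shows that
\begin{equation}\label{eq:diss}
\re(\A X,X)_\H=\alpha\|v\|^2_{L^2(\Gamma_1)}.
\end{equation}
The divergence theorem, applied to $|w|^2$ times a smooth extension of $\nu$, yields the trace inequality
\begin{equation}\label{eq:trace}
\|w\|^2_{L^2(\Gamma)}\leq K\|w\|_{L^2(\Omega)}\|w\|_{H^1(\Omega)},\qquad w\in H^1(\Omega).
\end{equation}

We also use two textbook regularity results, each with its norm estimate \cite{LM68,Tay11}.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} If $\theta\in H^1(\Gamma_0)$ and $\Delta_\Gamma\theta\in H^s(\Gamma_0)$ with $s\in\R$, then $\theta\in H^{s+2}(\Gamma_0)$.
\item\label{E2} If $u\in H^1(\Omega)$ and $\Delta u\in L^2(\Omega)$, then Green's formula defines $\partial_\nu u\in H^{-1/2}(\Gamma)$. If moreover $u_{|\Gamma_0}\in H^{3/2}(\Gamma_0)$ and $\partial_\nu u_{|\Gamma_1}\in H^{1/2}(\Gamma_1)$, then $u\in H^2(\Omega)$.
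\end{enumerate}
Since $\Gamma_0$ and $\Gamma_1$ do not touch, \ref{E2} is the usual regularity for the Dirichlet and Neumann problems.

\section{Well-posedness and semi-uniform stability}\label{sec:wp}

This section does not use the vector field $h$.

\begin{proposition}\label{prop:inverse}
The operator $\A$ is maximal monotone and has a compact inverse $\A^{-1}\in\L(\H)$.
\end{proposition}

\begin{proof}
Let $[f,g]\in\H$ with $g=(g_1,g_2)$. By \eqref{eq:green}, the equation $\A[u,v]=[f,g]$ requires $v=-f$ and
\[
(u,w)_V=(g,w)_H+\alpha\int_{\Gamma_1}f\overline w\,\dd\sigma\qquad\text{for all }w\in V.
\]
The Riesz theorem provides exactly one such $u\in V$. Taking $w$ in $\mathcal C_c^\infty(\Omega)$, and then in $\mathcal C^\infty(\overline\Omega)$, we find
\[
-\Delta u=g_1\text{ in }\Omega,\qquad
-\Delta_\Gamma u=g_2-\partial_\nu u\text{ on }\Gamma_0,\qquad
\partial_\nu u=\alpha f-u\text{ on }\Gamma_1.
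\]
Now \ref{E1} with $s=-1/2$ gives $u_{|\Gamma_0}\in H^{3/2}(\Gamma_0)$, then \ref{E2} gives $u\in H^2(\Omega)$, and \ref{E1} with $s=0$ gives $u\in W$. Thus $\A^{-1}$ exists and is bounded from $\H$ to $W\times V$, which embeds compactly in $\H$. Finally, $\A$ is monotone by \eqref{eq:diss}, and $\A+\lambda\Id=(\Id+\lambda\A^{-1})\A$ is onto for small $\lambda>0$.
\end{proof}

\begin{proposition}\label{prop:eigen}
The operator $\A$ has no eigenvalue in $\ii\R$.
\end{proposition}

\begin{proof}
Let $\A[u,v]=\ii\omega[u,v]$ with $\omega\in\R$. As $\A$ is injective, we may assume $\omega\neq0$. We have $v=-\ii\omega u$ and $\Delta u+\omega^2u=0$. By \eqref{eq:diss}, $v=0$ on $\Gamma_1$, so $u=\partial_\nu u=0$ there. Let $B$ be an open ball centered on $\Gamma_1$ and disjoint from $\Gamma_0$. The extension of $u$ by zero solves $\Delta u+\omega^2u=0$ in the connected open set $\Omega\cup B$, and is therefore real analytic. It vanishes on $B\setminus\overline\Omega$, so $u=v=0$.
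\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wp}]
A maximal dissipative operator on a Hilbert space generates a contraction semigroup (Lumer--Phillips), so only stability remains to be proved.

The states whose orbit has constant norm form the closed subspace $N\triangleq\bigcap_{t\geq0}\ker(\Id-\S_t^*\S_t)$. It is invariant under the semigroup, and hence under $\A^{-1}=\lim_{\lambda\to0^+}\int_0^\infty e^{-\lambda t}\S_t\,\dd t$. For $Y\in N$, differentiating $\|\S_t\A^{-1}Y\|_\H^2$ at $t=0$ gives $\re(Y,\A^{-1}Y)_\H=0$. The restriction of $\A^{-1}$ to $N$ is thus compact, injective and skew-adjoint. It has no eigenvector by Proposition~\ref{prop:eigen}, so $N=\{0\}$.

For $X\in\D(\A)$, the orbit $\S_tX=\A^{-1}\S_t\A X$ is relatively compact, so it has a limit point $Y$ as $t\to+\infty$. For every $s\geq0$ we have $\|\S_sY\|_\H=\lim_{t\to+\infty}\|\S_tX\|_\H$. Hence $Y\in N$, and this limit is zero. By density, the contractions $\S_t$ tend to zero pointwise on $\H$, and therefore uniformly on compact sets. It follows that
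\begin{equation}\label{eq:su}
\lim_{t\to+\infty}\|\S_t\A^{-1}\|_{\L(\H)}=0,
\end{equation}
and likewise with the compact operator $(\A+\Id)^{-1}$ in place of $\A^{-1}$.
\end{proof}

\section{Interior estimate and polynomial decay rate}\label{sec:decay}

Fix $T>0$; no constant below depends on $T$. For $X\in\D(\A)$, write $\S_tX=[u(t),v(t)]$ and introduce the integrated total and interior energies
\[
E(X)\triangleq\int_0^T\|\S_tX\|_\H^2\,\dd t,\qquad
I(X)\triangleq\int_0^T\|u\|^2_{H^1(\Omega)}+\|v\|^2_{L^2(\Omega)}\,\dd t.
\]
The geometry enters only through the next estimate.

\begin{proposition}\label{prop:interior}
Under the hypotheses of Theorem~\ref{th:decay}, every $X\in\D(\A)$ satisfies
\begin{equation}\label{eq:interior}
I(X)\leq K\Big\{\|X\|_\H^2+\int_0^T\|u\|^2_{L^2(\Omega)}\,\dd t\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
By treating real and imaginary parts separately, we may assume that $u$ is real.

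\textbf{Step 1: Strict transversality.} Condition \ref{it:a} and the continuity of $J_h$ imply that $[J_h\xi]\cdot\xi\geq\rho|\xi|^2$ on $\overline\Omega$ for all $\xi\in\R^d$. By \ref{it:b}, $h=-a\nu$ on $\Gamma_0$, with $a\in\mathcal C^2(\Gamma_0)$ and $a\geq0$. Differentiate this relation along a unit tangent vector $\xi$ and take the scalar product with $\xi$. Since $\nu\cdot\xi=0$,
\[
\rho\leq[J_h\xi]\cdot\xi=-a\,(\partial_\xi\nu)\cdot\xi.
\]
Thus $a$ never vanishes, and $\min_{\Gamma_0}a>0$.

\textbf{Step 2: Multiplier.} Let $q\triangleq\dive h-\rho\in\mathcal C^1(\overline\Omega)$ and
\[
\M u\triangleq2h\cdot\nabla u+qu,\qquad
\Phi\triangleq\int_\Omega v\,\M u\,\dd x+\int_{\Gamma_0}auv\,\dd\sigma.
\]
As a bounded quadratic form of $\S_tX$, the function $\Phi$ is continuously differentiable in time, and $|\Phi|\leq K\|X\|_\H^2$. At each time $u\in W$ and $v\in V$, which justifies the integrations by parts below. With $\ell\triangleq v^2-|\nabla u|^2$, the product rule gives
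\[
v\,\M v-\nabla u\cdot\nabla\M u=\dive(\ell h)-\rho\ell-2[J_h\nabla u]\cdot\nabla u-u\nabla q\cdot\nabla u.
\]
Using \eqref{eq:wave}, Green's formula and the lower bound on $J_h$, we obtain
\begin{equation}\label{eq:bulk}
\frac{\dd}{\dd t}\int_\Omega v\,\M u\,\dd x\leq\int_\Gamma b\,\dd\sigma-\int_\Omega\rho\{v^2+|\nabla u|^2\}+u\nabla q\cdot\nabla u\,\dd x,
\end{equation}
where $b\triangleq\partial_\nu u\,\M u+(h\cdot\nu)\ell$. Similarly, \eqref{eq:hbc} and Green's formula on $\Gamma_0$ give
\begin{equation}\label{eq:surface}
\frac{\dd}{\dd t}\int_{\Gamma_0}auv\,\dd\sigma=\int_{\Gamma_0}a\{v^2-|\nabla_\Gamma u|^2\}-au\,\partial_\nu u+\tfrac12(\Delta_\Gamma a)u^2\,\dd\sigma.
\end{equation}

\textbf{Step 3: Boundary terms.} On $\Gamma_0$ we have $h=-a\nu$ and $|\nabla u|^2=|\partial_\nu u|^2+|\nabla_\Gamma u|^2$, so
\[
b=-a\{v^2-|\nabla_\Gamma u|^2\}-a|\partial_\nu u|^2+qu\,\partial_\nu u.
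\]
When we add the integrand of \eqref{eq:surface}, the terms in braces cancel. By Step 1, what remains satisfies
\[
-a|\partial_\nu u|^2+(q-a)u\,\partial_\nu u+\tfrac12(\Delta_\Gamma a)u^2
\leq\Big\{\frac{(q-a)^2}{4a}+\frac{\Delta_\Gamma a}{2}\Big\}u^2\leq Ku^2.
\]
On $\Gamma_1$, the feedback law \eqref{eq:feedback}, condition \ref{it:c} and Young's inequality give
\[
b\leq K(|u|+|v|)(|\nabla u|+|u|)+Kv^2-m|\nabla u|^2\leq K(u^2+v^2).
\]
Adding \eqref{eq:bulk} and \eqref{eq:surface} and applying \eqref{eq:trace} to $u$, we get
\[
\Phi'+\rho\big\{\|u\|_{H^1(\Omega)}^2+\|v\|^2_{L^2(\Omega)}\big\}\leq K\|v\|^2_{L^2(\Gamma_1)}+K\|u\|_{L^2(\Omega)}\|u\|_{H^1(\Omega)}.
\]
The last term is at most $\frac\rho2\|u\|^2_{H^1(\Omega)}+K\|u\|^2_{L^2(\Omega)}$. Integration over $(0,T)$ now yields \eqref{eq:interior}, because $2\alpha\int_0^T\|v\|^2_{L^2(\Gamma_1)}\,\dd t\leq\|X\|_\H^2$ by \eqref{eq:diss}.
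\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decay}]
By density in the graph norm, we may take $X\in\D(\A^2)$. Since $\A$ acts on orbits as $-\dd/\dd t$, the first component of $\S_t\A X$ is $-v$, and the second component of $\S_t\A^{-1}X$ is $-u$. Proposition~\ref{prop:interior}, applied to $X$ and to $\A X$, therefore gives
\begin{equation}\label{eq:twice}
I(X)\leq K\{\|X\|_\H^2+E(\A^{-1}X)\},\qquad
I(\A X)\leq K\{\|\A X\|_\H^2+I(X)\}.
\end{equation}

\textbf{Step 1: Recovering the total energy.} Taking $w=u$ in \eqref{eq:green} gives the equipartition identity
\[
\frac{\dd}{\dd t}\Big\{\re(v,u)_H+\frac\alpha2\|u\|^2_{L^2(\Gamma_1)}\Big\}=\|v\|_H^2-\|u\|_V^2=2\|v\|_H^2-\|\S_tX\|_\H^2.
\]
By \eqref{eq:trace}, $\|v\|_H^2\leq K\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$. We integrate over $(0,T)$ and use the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:total}
E(X)\leq K\big\{\|X\|_\H^2+I(X)^{1/2}I(\A X)^{1/2}\big\}.
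\end{equation}
Together with \eqref{eq:twice} and $\|X\|_\H\leq K\|\A X\|_\H$, this shows that, for some constant $K_0$,
\begin{equation}\label{eq:remainder}
E(X)\leq K_0\big\{\|\A X\|_\H^2+E(\A^{-1}X)\big\}.
\end{equation}

\textbf{Step 2: Absorbing the remainder.} By \eqref{eq:su}, we can fix $\tau>0$ such that $K_0\|\S_\tau\A^{-1}\|_{\L(\H)}^2\leq1/2$. For $t\geq\tau$ we have $\S_t\A^{-1}X=(\S_\tau\A^{-1})\S_{t-\tau}X$. Hence
\[
K_0E(\A^{-1}X)\leq K_0\tau\|\A^{-1}X\|_\H^2+\tfrac12E(X).
\]
We insert this in \eqref{eq:remainder} and recall that $\|\S_tX\|_\H$ is non-increasing:
\begin{equation}\label{eq:final}
T\|\S_TX\|_\H^2\leq E(X)\leq K\|\A X\|_\H^2.
\end{equation}
As $T>0$ is arbitrary, the theorem is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $X\in\D(\A^2)$. Applying \eqref{eq:final} to $\A^{-1}X$ gives $E(\A^{-1}X)\leq K\|X\|_\H^2$. Then \eqref{eq:twice} becomes $I(X)\leq K\|X\|_\H^2$ and $I(\A X)\leq K\|\A X\|_\H^2$. By \eqref{eq:total}, there is a constant $K_1$ such that
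\[
T\|\S_TX\|_\H^2\leq K_1\|X\|_\H\|\A X\|_\H,
\]
and this extends to $X\in\D(\A)$ by density. Take $X=\S_T\A^{-1}Y$ with $\|Y\|_\H\leq1$. We find that $\mu(t)\triangleq t\|\S_t\A^{-1}\|_{\L(\H)}$ satisfies $\mu(2T)^2\leq4K_1\mu(T)$ for all $T>0$. The supremum $M$ of $\mu$ over any interval $[0,R]$ is finite and thus obeys $M^2\leq4K_1M$. Hence $\mu\leq4K_1$, that is, $\|\S_tX\|_\H\leq4K_1t^{-1}\|\A X\|_\H$ for all $X\in\D(\A)$ and $t>0$.
\end{proof}

\end{document}
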